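# THE COMPLEXITY OF RECOGNIZING PSEUDOMONOTONE POLYNOMIAL OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection methods for variational inequalities usually assume that the operator is pseudomonotone. We determine the complexity of checking this assumption for polynomial operators with rational coefficients and bounded degree, on the whole space, the orthant, the simplex, the ball, the cube and rational polyhedra. The main tool is a local-to-global theorem for sums of the gradient of a cubic polynomial and a skew-symmetric linear map. On a convex set with nonempty interior, pseudomonotonicity of such an operator is decided by two tests on the cells spanned by at most ten generators of the set. This gives a polynomial-time algorithm on polyhedra given by generators, and in particular for the pseudoconvexity of cubic polynomials on the orthant. For general quadratic operators, the problem is complete for the universal theory of the reals on the orthant, the simplex and the cube, although it is solvable in polynomial time on the whole space.

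**Keywords:** Pseudomonotone operator, variational inequality, pseudoconvex polynomial, computational complexity.

**2020 Mathematics Subject Classification:** 47H05, 47J20, 90C33, 90C60, 68Q17.

## 1. Introduction

Let $\mathbb K\subset\mathbb R^n$ be nonempty, closed and convex. The variational inequality problem for an operator $\mathcal G:\mathbb R^n\to\mathbb R^n$ reads

$$\text{Find } u^*\in\mathbb K \text{ such that } \langle\mathcal G(u^*),y-u^*\rangle\ge0,\ \forall\,y\in\mathbb K. \tag{VIP}$$

Following Karamardian [17], $\mathcal G$ is *pseudomonotone* on $\mathbb K$ if

$$\langle\mathcal G(u),y-u\rangle\ge0\ \Longrightarrow\ \langle\mathcal G(y),y-u\rangle\ge0,\qquad\forall\,u,y\in\mathbb K. \tag{1.1}$$

A pair $(u,y)$ for which (1.1) fails is a *violating pair*. A gradient $\nabla f$ is pseudomonotone exactly when $f$ is pseudoconvex.

Many convergence theorems for (VIP) assume (1.1), among them those for the forward-backward-forward method [5] and for its viscosity version due to Muangchoo [20]. Muangchoo observes that the condition is hard to verify and, following Hu and Wang [15], tests it on random pairs [20, Example 4.3]. Such a test proves nothing, and we shall see that the operator accepted there is not pseudomonotone. This raises the question of which operators and feasible sets admit an efficient exact test.

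The classical answers concern affine operators. Martos [19] and Cottle and Ferland [8] gave matrix criteria for generalized convex quadratic functions on the orthant, and nonsymmetric affine maps were treated in [10, 11, 13]. In higher degree, Ahmadi et al. [2] proved that pseudoconvexity on $\mathbb R^n$ is NP-hard for quartics and decidable in polynomial time for odd degree. Convexity of cubics on a box is NP-hard [1], with consequences for monotone games [18]. Convexity of polynomials is complete for the universal theory of the reals, $\forall\mathbb R$ [4]. Hardness of the weaker Minty condition is shown in [3].

In this paper we identify a tractable class of nonlinear operators. We say that $\mathcal G$ is a *quadratic operator with constant curl* if

$$\mathcal G(u)=\nabla f(u)+Au,\qquad f\text{ a polynomial of degree at most }3,\qquad A^T=-A. \tag{1.2}$$

This class contains all affine operators and all gradients of cubic polynomials. Our results give the following classification.

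**Theorem 1.1.** *For polynomial operators and polyhedra with rational data, and with the dimension as part of the input, deciding (1.1) has the following complexity.*

| $\mathbb K$ | affine | class (1.2) | degree $\le2$ | degree $\le k$, $k\ge3$ fixed |
|---|---|---|---|---|
| $\mathbb R^n$ | P | P | P | $\forall\mathbb R$-complete |
| orthant, simplex, or polyhedron given by generators | P | P | $\forall\mathbb R$-complete | $\forall\mathbb R$-complete |
| Euclidean unit ball | P | $\forall\mathbb R$-complete | $\forall\mathbb R$-complete | $\forall\mathbb R$-complete |
| cube, or polyhedron given by inequalities | coNP-complete | coNP-complete | $\forall\mathbb R$-complete | $\forall\mathbb R$-complete |

*The entries for affine operators, for class (1.2) and for degree $\le k$ are unchanged if $\mathcal G$ is required to be a gradient.*

There are two main contributions. The first is the local-to-global theorem (Theorem 3.4) behind the upper bounds for class (1.2). To our knowledge, no polynomial-time test was known even for pseudoconvex cubics on the orthant. The nearest precedent we know is the recognition of Lorentzian polynomials from their quadratic derivatives [6, 7]. That theory concerns homogeneous polynomials with nonnegative coefficients. We assume neither property, and $\mathcal G$ need not be a gradient.

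The second is the $\forall\mathbb R$-hardness of general quadratic operators on the orthant (Theorem 4.2). There, monotonicity of quadratic operators is decidable in polynomial time, because the Jacobian is affine. By our first result, so is pseudomonotonicity of quadratic gradients. The hardness therefore comes from neither of these special cases. The entries for affine operators and for degree at least three follow quickly from known results, and we include proofs for completeness.

Section 2 collects notation and quoted results. Section 3 presents the algorithm and proves its correctness. Section 4 contains the lower bounds and the proof of Theorem 1.1. Section 5 examines some test problems.

## 2. Preliminaries

Complexity refers to the Turing model. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to real solvability of systems of polynomial equations and inequalities with integer coefficients. The class $\forall\mathbb R$ consists of their complements, and it contains coNP; see [24]. The simplex is $\{u\ge0:\sum u_i\le1\}$ and the cube is $[0,1]^n$.

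For a symmetric matrix $S$ we write $S[v,w]=\langle Sv,w\rangle$. The symmetric part of the Jacobian of $\mathcal G$ at $u$ is denoted by $S(u)$. We call a point $u$ *bad* if at least one of the following holds.

**(B1)** $S(u)$ is negative definite on some two-dimensional subspace.

**(B2)** $\mathcal G(u)\ne0$, and $S(u)[v,v]<0$ for some $v\in\mathbb R^n$ orthogonal to $\mathcal G(u)$.

When $\mathcal G(u)\neq0$, (B1) implies (B2).

If $\mathbb K=\operatorname{conv}X+\operatorname{cone}R$, the members of $X$ and $R$ are *generators* of $\mathbb K$. A *cell* is a set $\operatorname{conv}X'+\operatorname{cone}R'$ with finite subsets $\emptyset\ne X'\subset X$ and $R'\subset R$. Its *size* is $|X'|+|R'|$.

Let $u=Ly+u^0$ be an affine bijection from $\mathbb K'$ onto $\mathbb K$. Then $\mathcal G$ is pseudomonotone on $\mathbb K$ if and only if

$$y\mapsto L^T\mathcal G(Ly+u^0) \tag{2.1}$$

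is pseudomonotone on $\mathbb K'$. This substitution preserves degree bounds, gradients and class (1.2).

**Lemma 2.1.** *Fix an integer $k$.*

(i) ([21]) *The sign vectors taken on $\mathbb R^k$ by a family of rational polynomials in $k$ variables can be listed in time polynomial in their number, degrees and bit lengths.*

(ii) ([14]) *Real solvability of $k$ rational equations of degree at most two, in any number of variables, is decidable in polynomial time.*

**Lemma 2.2.**

(i) ([23]) *It is $\exists\mathbb R$-complete to decide whether integer polynomials of degree at most two have a common zero in the closed unit ball.*

(ii) ([16]) *Let an integer polynomial of degree at most four in $n$ variables have coefficients of at most $\tau$ bits. If it is positive on the simplex, its minimum there is at least $2^{-\tau2^{cn}}$, where $c$ is an absolute constant.*

A *biquadratic form* is a polynomial $B(\xi,\eta)$ that is homogeneous of degree two in each of the vectors $\xi$ and $\eta$.

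**Lemma 2.3.** ([2]) *From a rational biquadratic form $B$ one can compute in polynomial time a quartic form that is convex if and only if $B\ge0$ everywhere.*

**Lemma 2.4.** *Let $S$ be symmetric and $g\ne0$.*

(i) *If $S$ is positive semidefinite on $g^\perp$, $h\in g^\perp$ and $S[h,h]=0$, then $Sh\in\mathbb Rg$.*

(ii) *If $S$ has at most one negative eigenvalue, $S[w,w]<0$ and $S[w,h]=0$, then $S[h,h]\ge0$, with equality only if $Sh=0$.*

(iii) *If $S$ is invertible with exactly one negative eigenvalue, then $S$ is positive semidefinite on $g^\perp$ if and only if $\langle S^{-1}g,g\rangle\le0$.*

*Proof.* Part (i) follows from the Cauchy–Schwarz inequality on $g^\perp$.

In (ii), $S[h,h]<0$ would make $S$ negative definite on a plane. So $S$ is positive semidefinite on $(Sw)^\perp$. In the case of equality, (i) gives $Sh\in\mathbb R\,Sw$, and pairing with $w$ gives $Sh=0$.

For (iii), put $d=S^{-1}g$, so that $g^\perp=\{v:S[d,v]=0\}$. If $S[d,d]>0$, then $\mathbb Rd\oplus g^\perp$ is an $S$-orthogonal decomposition of the space, so $S$ takes a negative value on $g^\perp$. Conversely, if $S[v,v]<0$ for some $v\in g^\perp$, then (ii) gives $S[d,d]>0$. □

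## 3. A cell method for recognizing pseudomonotone operators

The input is an operator of the form (1.2) and a polyhedron given by generators.

**Algorithm A** (Cell test)

**Step 0:** Use (2.1) to pass to the affine hull of $\mathbb K$, so that $\mathbb K$ has nonempty interior.

**Step 1:** List the cells of size at most $10$.

**Step 2:** If one of them contains a bad point, reject.

**Step 3:** If one of them contains a violating pair, reject. Otherwise, accept.

In Step 2 only the point is confined to the cell. The directions in (B1) and (B2) range over the whole space.

Call $(u,w)$ a *descent pair* if $u,u+w\in\mathbb K$ and the function

$$\psi(s)=\langle\mathcal G(u+sw),w\rangle$$

satisfies $\psi(0)=0$ and $\psi(s)<0$ for $0<s\le1$. A descent pair gives a violating pair. Conversely, a violating pair gives a descent pair if we start at the last zero of $\psi$ on its segment. Hence $\mathcal G$ is pseudomonotone if and only if there is no descent pair.

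The next lemma is a version of the first-order criterion of Crouzeix and Ferland [9] that includes boundary points.

**Lemma 3.1.** *Let $\mathcal G$ be any polynomial operator, and let $\mathbb K$ be convex with nonempty interior.*

(i) *If $\mathbb K$ contains a bad point, then $\mathcal G$ is not pseudomonotone on $\mathbb K$.*

(ii) *If $\mathbb K$ contains no bad point, then $\mathcal G(u)=0$ for every descent pair $(u,w)$.*

*In particular, an operator without zeros in $\mathbb K$ is pseudomonotone if and only if $\mathbb K$ contains no bad point.*

*Proof.* (i) Every interior point $u'$ close enough to the bad point has a vector $v'\perp\mathcal G(u')$ with $S(u')[v',v']<0$. Under (B1), choose $v'$ in the given plane. Under (B2), project $v$ onto $\mathcal G(u')^\perp$. Then $s\mapsto\langle\mathcal G(u'+sv'),v'\rangle$ changes sign from positive to negative at $0$, which contradicts (1.1).

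(ii) Suppose $\mathcal G(u)\ne0$. Then $g(s)=\mathcal G(u+sw)$ has no zero on $[0,1]$. The vector $v=w-\psi g/\|g\|^2$ is orthogonal to $g$, so $S(u+sw)[v,v]\ge0$. Expanding gives a constant $C$ such that

$$\psi'(s)=S(u+sw)[w,w]\ge-C|\psi(s)|=C\psi(s),\qquad 0\le s\le1.$$

Thus $e^{-Cs}\psi(s)$ is nondecreasing, contrary to $\psi(0)=0>\psi(1)$. □

Now let $\mathcal G$ have the form (1.2), and let $T$ be the third derivative of $f$, a constant symmetric trilinear form. Then

$$\mathcal G(u+d)=\mathcal G(u)+(S(u)+A)d+\tfrac12T(d,d,\cdot),\qquad S(u+d)=S(u)+T(d,\cdot,\cdot).$$

Given $u$ and $w$, consider the following linear conditions on a vector $h$:

$$S(u)[w,h]=\langle Aw,h\rangle=T(w,w,h)=\langle\mathcal G(u),h\rangle=0. \tag{3.1}$$

For such an $h$, put

$$\sigma=S(u)[h,h],\qquad a=T(h,h,h),\qquad b=T(h,h,w).$$

With $\psi(s)=\langle\mathcal G(u+sw),w\rangle$, the expansions above give, at the point $u_{s,t}=u+sw+th$,

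$$\begin{gathered}\langle\mathcal G,w\rangle=\psi(s)+\tfrac12bt^2,\qquad \langle\mathcal G,h\rangle=t\left(\sigma+\tfrac12at+bs\right),\\ S[w,w]=\psi'(s),\qquad S[w,h]=bt,\qquad S[h,h]=\sigma+at+bs.\end{gathered} \tag{3.2}$$

The same number $b$ occurs throughout (3.2) because $T$ is symmetric. This is where constant curl is used.

**Lemma 3.2.** *Let $\mathcal G$ have the form (1.2), and let $\mathbb K=\operatorname{conv}X+\operatorname{cone}R$. If $\mathbb K$ contains a bad point, then so does a cell of size at most $7$.*

*Proof.* Take a cell of least size $k$ that contains a bad point $u$, and suppose $k\ge8$. Write

$$u=\sum\lambda_ip_i+\sum\mu_jr_j,\qquad \sum\lambda_i=1,$$

in terms of its generators. All coefficients are positive by minimality.

The variations $(\dot\lambda,\dot\mu)$ with $\sum\dot\lambda_i=\sum\dot\mu_j=0$ form a space of dimension at least $6$. We can therefore impose five homogeneous linear conditions on $h=\sum\dot\lambda_ip_i+\sum\dot\mu_jr_j$ and still find a nonzero variation. Both it and its negative have a negative entry. So, for either sign of $h$, some point $u+th$ with $t>0$ lies in a smaller cell. We reach a contradiction by choosing the conditions and the sign so that $u_t=u+th$ is bad for every $t>0$.

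If $u$ satisfies (B1), we require $T(h,\cdot,\cdot)$ to vanish on the given plane. These three conditions preserve (B1) along the line.

Otherwise $S(u)$ has exactly one negative eigenvalue, $\mathcal G(u)\ne0$, and there is $w\perp\mathcal G(u)$ with $S(u)[w,w]=-1$. Impose (3.1) and $\langle Ah,\mathcal G(u)\rangle=0$, and choose the sign of $h$ so that $a\ge0$. Lemma 2.4(ii) gives $\sigma\ge0$. Fix $t>0$ and put $\alpha=\sigma+at/2\ge0$. We use (3.2) with $s=0$.

**Case 1:** $\alpha>0$. Then $\langle\mathcal G(u_t),h\rangle=t\alpha\ne0$. The vector $v=\alpha w-\frac12bt\,h$ is orthogonal to $\mathcal G(u_t)$, and

$$S(u_t)[v,v]=-\alpha^2-\alpha b^2t^2+\tfrac14b^2t^2(\sigma+at)=-\alpha^2-\tfrac14b^2t^2(3\sigma+at)<0.$$

Hence $u_t$ satisfies (B2).

**Case 2:** $\alpha=0$. Then $\sigma=a=0$, and $S(u)h=0$ by Lemma 2.4(ii). Put $c=T(h,h,\cdot)$ and $g=\mathcal G(u)+tAh$. The fifth condition gives $g\ne0$, and

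$$S(u_t)h=tc,\qquad \mathcal G(u_t)=g+\tfrac12t^2c,\qquad\langle g,w\rangle=0,\qquad\langle c,w\rangle=b.$$

Suppose that $u_t$ is not bad.

If $b=0$, then (3.2) and Lemma 2.4(ii), applied to $S(u_t)$, give $c=0$. Thus $\mathcal G(u_t)=g$ is nonzero and orthogonal to $w$, while $S(u_t)[w,w]=-1$. So (B2) holds, a contradiction.

If $b\ne0$, then $c$ and $\mathcal G(u_t)$ are nonzero, $h\perp\mathcal G(u_t)$ and $S(u_t)[h,h]=0$. By Lemma 2.4(i), $c$ is parallel to $\mathcal G(u_t)$, so $g\in\mathbb Rc$. Pairing with $w$ gives $g=0$, again a contradiction. □

**Lemma 3.3.** *Let $\mathcal G$ have the form (1.2), and let $\mathbb K=\operatorname{conv}X+\operatorname{cone}R$ have nonempty interior and no bad point. If $\mathcal G$ is not pseudomonotone on $\mathbb K$, then a cell of size at most $10$ contains a violating pair.*

*Proof.* We first reduce the base point of a descent pair, and then its direction.

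**Step 1.** Choose a descent pair $(u,w)$ with $u$ in a cell of least possible size $k$. By Lemma 3.1(ii), $\mathcal G(u)=0$, so (3.1) consists of only three conditions. We claim that $k\le4$.

Suppose $k\ge5$. Then some nonzero variation of the coefficients of $u$, with $\sum\dot\lambda_i=0$, gives an $h$ satisfying (3.1). We have $u+th\in\mathbb K$ for small $|t|$, and $u+t_1h$ lies in a smaller cell for some real $t_1$. By convexity, $u_{s,t}\in\mathbb K$ for small $s\ge0$ and small $|t|$.

The polynomial $\psi$ vanishes at $0$ and is negative on $(0,1]$. Hence $\psi'(s)<0$ for small $s>0$, and $\psi(s)/\psi'(s)\to0$ as $s\downarrow0$. We show from (3.2) that $\sigma=b=a=0$, since every alternative produces a bad point for small $s>0$.

- If $\sigma\ne0$, take $t=|\psi(s)|^{1/2}$. At $u_{s,t}$ we have $\langle\mathcal G,h\rangle=t(\sigma+o(1))\ne0$ and $\langle\mathcal G,w\rangle=O(t^2)$. Some $v=w+O(t)h$ is therefore orthogonal to $\mathcal G$, and $S[v,v]=\psi'(s)+O(|\psi(s)|)<0$. So (B2) holds.
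- If $\sigma=0$ and $b<0$, then $u_{s,0}$ satisfies (B1) on the span of $w$ and $h$.
- If $\sigma=0$ and $b>0$, choose $t$ with $t^2=-2\psi(s)/b$ and $at\ge0$. At $u_{s,t}$ we have $\langle\mathcal G,w\rangle=0$, $\langle\mathcal G,h\rangle\ne0$ and $S[w,w]<0$. So (B2) holds.
- If $\sigma=b=0$ and $a\ne0$, then $u_{s,t}$ satisfies (B1) for small $t$ with $at<0$.

Consequently $\langle\mathcal G(u_{s,t}),w\rangle=\psi(s)$ and $\langle\mathcal G(u_{s,t}),h\rangle=0$ for all $s,t$. It follows that $(u+t_1h,\,w-t_1h)$ is a descent pair, contrary to the choice of $k$. Thus $k\le4$.

**Step 2.** Keep this zero $u$ and write $S=S(u)$. The cone of feasible directions at $u$ is generated by the vectors $p-u$ with $p\in X$ and by the vectors $r\in R$. Call a feasible direction $d$ *descending* if

$$\langle\mathcal G(u+sd),d\rangle=s\,S[d,d]+\tfrac12s^2\,T(d,d,d)<0$$

for all small $s>0$. Such directions exist. Let $w$ now be a descending direction that is a positive combination of the least possible number $\ell$ of the generating vectors. By Carathéodory's theorem these $\ell$ vectors are linearly independent. Let $C$ be the cone that they generate. We claim that $\ell\le6$.

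Suppose $\ell\ge7$. The space $H$ of vectors in $\operatorname{span}C$ satisfying (3.1) has dimension at least $4$. The polyhedron

$$Q=\{h\in H:w+h\in C\}$$

contains a neighborhood of $0$ in $H$ and contains no line. It therefore has at least four facets. By minimality of $\ell$, the direction $w+h$ is not descending when $h$ lies on a facet. Define a polynomial on $H$ by

$$\Theta(h)=\begin{cases}S[w+h,w+h]&\text{if }S[w,w]<0,\\ T(w+h,w+h,w+h)&\text{if }S[w,w]=0.\end{cases}$$

In both cases $\Theta(0)<0$.

In the second case, we first show that $\sigma=S[h,h]=0$ for every $h\in Q$. Otherwise, at the feasible point $u_{s,s}$, formula (3.2) gives $\langle\mathcal G,w\rangle=O(s^2)$ and $\langle\mathcal G,h\rangle=s(\sigma+O(s))\neq0$. Some $v=w+O(s)h$ is then orthogonal to $\mathcal G(u_{s,s})$, with

$$S(u_{s,s})[v,v]=s\,T(w,w,w)+O(s^2)<0.$$

This would be a bad point. So in the second case the form $S$ vanishes on $\operatorname{span}\{w,h\}$.

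It follows in both cases that $w+h$ is descending whenever $h\in Q$ and $\Theta(h)<0$. Hence $\Theta\ge0$ on the facets of $Q$.

Next we show that $\Theta\le0$ on $Q$. Suppose that $\Theta(h)>0$ for some $h\in Q$, and put $d=w+h$ and $E=\operatorname{span}\{w,h\}$. Let $N$ be the restriction to $E$ of $S$ in the first case, and of $T(d,\cdot,\cdot)$ in the second. By (3.1),

$$N[w,w]<0<N[d,d].$$

Thus $E$ is a plane, and it contains a vector $v$ with $N[d,v]=0$ and $N[v,v]<0$.

By (3.1), the skew form $\langle A\,\cdot,\cdot\rangle$ vanishes on $E$. Restrict the form $S(u+sd)$ and the functional $\langle\mathcal G(u+sd),\cdot\rangle$ to $E$. Divide them by $1$ and $s$ in the first case, and by $s$ and $s^2/2$ in the second. As $s\downarrow0$, they converge to $N$ and to the nonzero functional $N[d,\cdot]$. So $u+sd$ satisfies (B2) for small $s>0$, with a vector close to $v$. This contradiction proves that $\Theta\le0$ on $Q$.

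We conclude that $\Theta$ vanishes on four facets, and hence on four distinct affine hyperplanes of $H$. Its degree is at most three, so $\Theta\equiv0$, contrary to $\Theta(0)<0$. Thus $\ell\le6$.

For small $s>0$, the violating pair $(u,u+sw)$ lies in a cell of size at most $4+6$. □

**Theorem 3.4.** *Let $\mathcal G$ have the form (1.2).*

(i) *Let $\mathbb K=\operatorname{conv}X+\operatorname{cone}R$ have nonempty interior, where $X$ and $R$ may be infinite. Then $\mathcal G$ is pseudomonotone on $\mathbb K$ if and only if no cell of size at most $10$ contains a bad point or a violating pair.*

(ii) *For rational data and a polyhedron given by generators, Algorithm A decides pseudomonotonicity in polynomial time.*

(iii) *For rational data and a polyhedron given by inequalities, the problem belongs to coNP.*

*Proof.* Part (i) follows from Lemmas 3.1(i), 3.2 and 3.3.

For (ii), there are polynomially many cells of size at most $10$. Parametrize one of them by the coefficients of its generators. The existence of a violating pair is a sign condition on polynomials in at most $20$ variables, so Lemma 2.1(i) applies.

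To test for a bad point, put $\Pi(u)=\|\mathcal G(u)\|^2I-\mathcal G(u)\mathcal G(u)^T$. The point $u$ is bad exactly when $S(u)$ has at least two negative eigenvalues or $\Pi(u)S(u)\Pi(u)$ has at least one. Descartes' rule of signs is exact for real-rooted polynomials, so both counts are determined by the signs of the coefficients of the two characteristic polynomials. These coefficients are polynomials of degree at most $9n$ in at most $10$ parameters. They can be computed in polynomial time by interpolation, and Lemma 2.1(i) applies again.

For (iii), first pass to the affine hull. A rational polyhedron has a generating set whose members have polynomial bit length [25, Section 10.2]. By (i), failure of pseudomonotonicity is certified by at most ten points and recession directions of $\mathbb K$ whose cell fails one of the two tests. The verifier checks that these are points and recession directions of $\mathbb K$, and runs the tests as in (ii). By Lemma 3.1(i), no false certificate is accepted. □

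We have not optimized the number $10$, and the exponent in the running time is large.

On the whole space, even degree forces a rigid structure. The next result extends to all operators the corresponding fact for gradients in [2].

**Theorem 3.5.** *A polynomial operator of even degree $k\ge2$ is pseudomonotone on $\mathbb R^n$ if and only if $\mathcal G(u)=p(u)c$, where $c\ne0$ is a fixed vector and $p$ is an everywhere positive polynomial.*

*Proof.* Sufficiency is clear. For necessity, let $\mathcal G_k\ne0$ be the homogeneous part of degree $k$, and put $\varphi(v)=\langle\mathcal G_k(v),v\rangle$.

Suppose first that $\varphi\equiv0$. Apply (1.1) to $(ru,ry)$ and let $r\to\infty$. This shows that $\langle\mathcal G_k(u),y\rangle>0$ implies $\langle\mathcal G_k(y),u\rangle\le0$. Since $\mathcal G_k$ is even, replacing $u$ by $-u$ gives the opposite inequality as well. The polynomial $\langle\mathcal G_k(y),u\rangle$ thus vanishes on a nonempty open set, contrary to $\mathcal G_k\neq0$.

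So $\varphi\not\equiv0$. If $\varphi(v)>0$, then $\langle\mathcal G(u+sv),v\rangle>0$ as $s\to-\infty$, and (1.1) gives $\langle\mathcal G(u),v\rangle\ge0$ for every $u$. Since $\varphi$ is odd and is nonzero on a dense set, we obtain

$$\langle\mathcal G(u),v\rangle\langle\mathcal G(y),v\rangle\ge0\qquad\text{for all }u,y,v.$$

All nonzero values of $\mathcal G$ are therefore positive multiples of one vector $c$. Thus $\mathcal G=pc$ with $p\ge0$. If $p(u)=0$, then (1.1) forces $p$ to vanish on the half-space $\{y:\langle c,y-u\rangle<0\}$, which is impossible. □

## 4. Hardness of recognizing pseudomonotone operators

We start from a nonnegativity problem. Results of this kind are known, and the repeated-squaring device is standard; see [4, 24]. We prove the version that we need.

**Lemma 4.1.** *Deciding whether a rational biquadratic form is nonnegative is $\forall\mathbb R$-hard.*

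*Proof.* Take an instance of Lemma 2.2(i). After adding a slack variable and the polynomial $\|x\|^2-1$, we ask whether polynomials $f_i(x)$ of degree at most two have any common real zero.

Suppose that they have none. Apply Lemma 2.2(ii) to $\sum f_i^2$ on a simplex containing the ball of radius $2$, and use the polynomial $\|x\|^2-1$ outside that ball. This gives

$$\max_i|f_i(x)|\ge2^{-2^N}\qquad\text{for all }x, \tag{4.1}$$

where $N\geq 1$ is a fixed polynomial in the input length.

Adjoin variables $y_1,\dots,y_{N+1}$ and the polynomials

$$y_1-\tfrac14,\qquad y_j-y_{j-1}^2\quad(2\le j\le N),\qquad\|y\|^2-1.$$

These have a common zero, at which $y_j=2^{-2^j}$ for $j\le N$. Let $\varepsilon(x,y)$ be the largest absolute value of all the old and new polynomials. We claim that (4.1) implies

$$|y_N|\le3^N\varepsilon(x,y). \tag{4.2}$$

If $\varepsilon\ge1$, then $|y_N|\le\sqrt{1+\varepsilon}\le2\varepsilon$. If $\varepsilon<1$, then all $|y_j|\le2$, and the errors $\delta_j=|y_j-2^{-2^j}|$ satisfy $\delta_1\le\varepsilon$ and $\delta_j\le3\delta_{j-1}+\varepsilon$. Hence $\delta_N\le\frac12(3^N-1)\varepsilon$. Since $2^{-2^N}\le\varepsilon$ by (4.1), the claim follows.

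Homogenize $y_N$ to a quadratic form $q_0$, and the old and new polynomials to quadratic forms $q_1,\dots,q_m$. Let $\beta_i$ be the associated symmetric bilinear forms, and let the integer $\kappa\ge1$ bound their norms. Define $\rho\geq0$ and $B$ by

$$\rho^2=\|\xi\|^2\|\eta\|^2-\langle\xi,\eta\rangle^2+\sum_{i\ge1}\beta_i(\xi,\eta)^2,\qquad B=9^{N+2}\kappa^2\rho^2-\beta_0(\xi,\eta)^2.$$

If the $f_i$ have a common zero, there is $\xi$ with $q_i(\xi)=0$ for $i\ge1$ and $q_0(\xi)\ne0$. Then $B(\xi,\xi)<0$.

Otherwise (4.2) gives $|q_0|\le3^N\max_{i\ge1}|q_i|$ everywhere. To prove $B\ge0$, it suffices to consider unit vectors with $\langle\xi,\eta\rangle\ge0$. For these, $\|\xi-\eta\|\le2\rho$, so $|q_i(\xi)|\le3\kappa\rho$ for $i\ge1$. Therefore

$$|\beta_0(\xi,\eta)|\le|q_0(\xi)|+2\kappa\rho\le3^{N+2}\kappa\rho.\qquad\square$$

**Theorem 4.2.** *Deciding pseudomonotonicity is $\forall\mathbb R$-hard on each of the orthant, the simplex and the cube. This holds even for homogeneous quadratic operators that satisfy $\langle\mathcal G(y),y\rangle\ge0$ on the orthant.*

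*Proof.* By Lemma 4.1, it suffices to encode the nonnegativity of a rational quartic form $W(x)$ on $\mathbb R^n$.

*The operator.* Put $\xi=(t,x)\in\mathbb R^{n+1}$ and $e=(1,0)$. Let $p(\xi)\in\mathbb R^m$ list all quadratic monomials in $\xi$. Write $W=\langle Cp,p\rangle$ with $C$ symmetric, and $\|\xi\|^4=\langle Dp,p\rangle$ with $D\succeq I$ diagonal. Choose an integer $\Lambda\ge1$ of polynomial bit length such that $M=(\Lambda-\frac14)D-C\succeq I$. Define

$$P(\xi)=(\|\xi\|^2,\,p(\xi)),\qquad\Gamma=\operatorname{diag}(-\Lambda^{-1},M^{-1}),\qquad H(\xi)=t\xi-\tfrac12\|\xi\|^2e.$$

The symmetric part of the Jacobian of $H$ is $tI$, and $\|H\|^2=\frac14\|\xi\|^4$. Hence

$$\langle\Gamma^{-1}P,P\rangle=-\|H\|^2-W(x). \tag{4.3}$$

For $z=(z_0,\dots,z_m)$, put $Z=\sum_jz_j\nabla^2P_j$ and $\gamma=\langle\Gamma z,z\rangle$. Then $2\langle P,z\rangle=\langle Z\xi,\xi\rangle$. Consider the homogeneous quadratic operator

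$$\mathcal G(\xi,z)=\left(H(\xi)-Z\xi-\tfrac12\gamma e,\ \ P(\xi)+t\Gamma z\right).$$

It equals $(H-\nabla_\xi\mathcal L,\nabla_z\mathcal L)$ for $\mathcal L=\langle P,z\rangle+\frac12t\gamma$. The mixed blocks of its Jacobian therefore cancel on symmetrization, and

$$S=\operatorname{diag}(tI-Z,\ t\Gamma).$$

*The domain.* Let $x^0,\dots,x^n$ be rational vertices of a simplex with $0$ in its interior, and let $e_0,\dots,e_m$ be the standard basis of the $z$-space. Let $\mathbb K$ be the cone generated by

$$(1,x^i,0)\quad(0\le i\le n),\qquad(1,0,-e_0),\qquad(1,0,-e_0+\Lambda^{-1}e_j)\quad(1\le j\le m).$$

These vectors form a basis. On the slice $t=1$ of $\mathbb K$ we have

$$z=\lambda\Big(-e_0+\Lambda^{-1}\sum_{j\ge1}\zeta_je_j\Big),\qquad0\le\lambda\le1,\quad\zeta_j\ge0,\quad\sum\zeta_j\le1.$$

Since $\nabla^2P_0=2I$, $\|\nabla^2P_j\|\le2$ and $0\prec M^{-1}\preceq I$, it follows that

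$$Z\preceq0,\qquad-1\le\gamma\le0. \tag{4.4}$$

On this slice, $S$ is thus invertible with exactly one negative eigenvalue. The $z_0$-component of $\mathcal G$ is $\|\xi\|^2+\lambda/\Lambda>0$. By Lemma 2.4(iii), a point of the slice is bad exactly when $\Phi:=\langle S^{-1}\mathcal G,\mathcal G\rangle>0$.

*The estimate.* Let $t=1$ and $H'=H-\frac12\gamma e$. The first block of $\mathcal G$ is $(H'-\xi)+(I-Z)\xi$. As $(I-Z)^{-1}\preceq I$, its contribution to $\Phi$ is at most

$$\|H'-\xi\|^2+2\langle H'-\xi,\xi\rangle+\langle(I-Z)\xi,\xi\rangle=\|H'\|^2-\langle Z\xi,\xi\rangle.$$

By (4.3), the second block contributes $-\|H\|^2-W(x)+\langle Z\xi,\xi\rangle+\gamma$. Using $\langle H,e\rangle=1-\frac12\|\xi\|^2$, the bound $\|\xi\|\ge1$ and (4.4), we obtain

$$\Phi\le-W(x)+\tfrac12\gamma\|\xi\|^2+\tfrac14\gamma^2\le-W(x), \tag{4.5}$$

with equality throughout when $z=0$. On the same slice,

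$$\langle\mathcal G(\xi,z),(\xi,z)\rangle=\tfrac12\left(\|\xi\|^2-\langle Z\xi,\xi\rangle+\gamma\right)\ge0. \tag{4.6}$$

*Conclusion.* If $W$ takes a negative value, it does so at some $x\in\operatorname{conv}\{x^i\}$. Then $(1,x,0)$ is bad, and $\mathcal G$ is not pseudomonotone.

If $W\ge0$, then (4.5) and homogeneity show that $\mathbb K\setminus\{0\}$ has no bad point. The origin is not bad, since $S$ and $\mathcal G$ vanish there. It is the only zero of $\mathcal G$ in $\mathbb K$, and by (4.6) it is not the base of a descent pair. Lemma 3.1(ii) shows that $\mathcal G$ is pseudomonotone.

Finally, a linear substitution (2.1) carries $\mathbb K$ to the orthant and preserves homogeneity and the inequality in (4.6). A violating pair of a homogeneous operator can be scaled toward the origin. So the answer is the same on the orthant, the simplex and the cube. □

**Proposition 4.3.** *For gradient operators, deciding pseudomonotonicity is*

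(i) *coNP-hard in degree one on the cube;*

(ii) *$\forall\mathbb R$-hard in degree at most two on the unit ball;*

(iii) *$\forall\mathbb R$-hard in degree at most three on each of $\mathbb R^n$, the orthant, the simplex, the unit ball and the cube.*

*Proof.* (i) Given a graph on $n$ vertices with Laplacian $L$, and an integer $k\ge0$, put

$$\mathcal G(x,z)=\big((I+L)x,\ -(n+4k)z\big)\qquad\text{on }[-1,1]^n\times[1,2].$$

This gradient has no zero in the box. By Lemmas 3.1 and 2.4(iii), it is pseudomonotone exactly when $\langle(I+L)x,x\rangle\le n+4k$ on $[-1,1]^n$. The left side is convex, so its maximum is attained at a vertex and equals $n$ plus four times the size of a maximum cut. The maximum cut problem is NP-complete [12], and (2.1) carries the box to the cube.

For (ii) and (iii), we use the gradient $\mathcal G(x,z)=(\nabla F(x),1)$ of $F(x)+z$. It has no zero, $S=\operatorname{diag}(\nabla^2F,0)$, and $\mathcal G^\perp$ projects onto the whole $x$-space. By Lemma 3.1,

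$$\mathcal G\text{ is pseudomonotone on }\mathbb K\iff\nabla^2F(x)\succeq0\ \text{ for all }(x,z)\in\mathbb K. \tag{4.7}$$

(ii) Given a biquadratic form $B$, choose an integer $\kappa$ so large that $3\kappa^2\|\xi\|^2\|\eta\|^2-B$ has a positive definite Gram matrix in the monomials $\xi_i\eta_j$. Symmetric Gaussian elimination writes this form as a positive rational combination of squares. Each weight $r/s=rs/s^2$ is a sum of polynomially many rational squares, by the binary expansion of $rs$. We thus compute rational bilinear forms $\beta_i$ with

$$\sum_i\beta_i(\xi,\eta)^2=3\kappa^2\|\xi\|^2\|\eta\|^2-B(\xi,\eta).$$

Let $\nu$ be the norm of the trilinear form $c(\xi,\eta,\zeta)=\sum_i\zeta_i\beta_i(\xi,\eta)$. Then $B\ge0$ if and only if $\nu\le\sqrt3\,\kappa$.

Regard $c$ as a cubic form in $x=(\xi,\eta,\zeta)$. Let $\|x\|\le1$, and let $v$ be a unit vector whose three blocks have norms $r_1,r_2,r_3$. The Cauchy–Schwarz inequality gives

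$$\nabla^2c(x)[v,v]\le2\nu\left(r_1^2r_2^2+r_1^2r_3^2+r_2^2r_3^2\right)^{1/2}\le2\nu/\sqrt3.$$

Equality holds when $x=v$ is a maximizing triple of unit vectors divided by $\sqrt3$. Hence $F=\kappa\|x\|^2-c$ has a positive semidefinite Hessian on the unit ball if and only if $B\ge0$. Apply (4.7) and Lemma 4.1.

(iii) Let $F_0$ be the quartic form given by Lemma 2.3, and let $(x^0,z^0)$ be a rational interior point of $\mathbb K$. Take $F(x)=F_0(x-x^0)$. By homogeneity of $\nabla^2F_0$, the condition in (4.7) holds exactly when $F_0$ is convex. Apply Lemma 4.1. □

*Proof of Theorem 1.1.* Every problem in the table belongs to $\forall\mathbb R$, since (1.1) is a universal sentence. The lower bounds follow from Theorem 4.2 and Proposition 4.3.

Theorem 3.4 gives the upper bounds for affine operators and for class (1.2) on polyhedra. This includes $\mathbb R^n$, which is generated by the origin and the directions $\pm e_i$. For an operator of degree exactly two on $\mathbb R^n$, Theorem 3.5 reduces the problem to proportionality of the components and positivity of a quadratic polynomial. Both are decided by linear algebra.

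It remains to treat affine operators on the ball. A violating pair exists exactly when the five equations

$$\begin{gathered}\|u\|^2+s_1^2=1,\qquad\|y\|^2+s_2^2=1,\qquad s_4s_5=1,\\ \langle\mathcal G(u),y-u\rangle=s_3^2,\qquad\langle\mathcal G(y),y-u\rangle=-s_4^2\end{gathered}$$

have a real solution. They have degree at most two, so Lemma 2.1(ii) applies. □

**Remark 4.4.** Every entry of the table other than P is coNP-hard. Unless $\mathrm{NP}\subset\mathrm{BPP}$, no randomized polynomial-time procedure decides any of these cases with bounded error. This includes every polynomial-time version of the random pair test.

**Remark 4.5.** In the proof of Proposition 4.3(ii), the cubic form $q=3c/\kappa$ is at most $1$ on the unit sphere exactly when $B\ge0$. As Saunderson [22] observed, this bound is equivalent to hyperbolicity of $x_0^3-3x_0\|x\|^2+2q(x)$ in the direction of $x_0$. So hyperbolicity of cubic forms is $\forall\mathbb R$-hard, a case left open in [4].

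## 5. Illustrations

The computations below are exact and can be checked by hand. The first three examples concern test problems of [20]. They bear on whether those problems satisfy its hypothesis, and not on the validity of its convergence theorem.

**Example 5.1.** The operator accepted by sampling in [20, Example 4.3] is

$$\mathcal G_i(u)=u_1+u_2+u_3+u_4-4\prod_{j\ne i}u_j\qquad\text{on }[1,5]^4.$$

At $u=(r,1,1,1)$ we have $\mathcal G(u)=(r-1)(1,-3,-3,-3)$. The vector $v=(9,1,1,1)$ is orthogonal to it, and $S(u)[v,v]=-72-24r$. So every point of this edge with $r>1$ is bad. An explicit violating pair is $u=(2,1,1,1)$, $y=(3,1.1,1.1,1.1)$, for which

$$\langle\mathcal G(u),y-u\rangle=0.1,\qquad\langle\mathcal G(y),y-u\rangle=-1.49.$$

**Example 5.2.** In [20, Example 4.5],

$$\mathcal G(u)=\left(0.5u_1u_2-2u_2-10^7,\ -4u_1-0.1u_2^2-10^7\right)$$

on the unit disc centered at $(2,2)$. There $\mathcal G\ne0$, and $\mathcal G(u)^\perp$ is spanned by $v=(1,-r)$, where $r=\mathcal G_1(u)/\mathcal G_2(u)\in[0.9,1.1]$. Since

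$$S(u)[v,v]=(0.5-0.2r^2)u_2+(6-0.5u_1)r>0,$$

Lemma 3.1 confirms that this operator is pseudomonotone.

**Example 5.3.** In [20, Example 4.6],

$$\mathcal G(u)=\left(u_1^2+(u_2-1)^2\right)(1+u_2,\,-u_1)\qquad\text{on }[-10,10]^2.$$

It vanishes at $u=(0,1)$, while $\langle\mathcal G(y),y-u\rangle=-2$ for $y=(-1,1)$. So it is not pseudomonotone. Away from $(0,1)$ it is a positive multiple of a monotone operator, so every violating pair involves this one point. Uniform sampling detects the failure with probability zero.

**Example 5.4.** Constant curl cannot be omitted from Theorem 3.4(i). Let $n\ge12$ and $\mathbf 1=(1,\dots,1)$, and consider

$$\mathcal G(u)=\left(11\|u\|^2-\langle\mathbf 1,u\rangle^2\right)\mathbf 1$$

on the orthant with its standard generators. Each form $S(u)$ vanishes on $\mathbf 1^\perp$, so there is no bad point. On a cell of size at most $10$, the scalar factor is positive away from the origin, and the cell contains no violating pair. Nevertheless, $(0,\mathbf 1)$ is a violating pair.
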